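\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newenvironment{proofsketch}{\paragraph{Proof sketch.}}{\hfill$\blacksquare$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Riid}{\mathfrak{R}^{\mathrm{iid}}}
\newcommand{\Radv}{\mathfrak{R}^{\mathrm{adv}}}
\newcommand{\e}{\varepsilon}
\newcommand{\ceq}{\coloneqq}
\newcommand{\hG}{\widehat G}
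\newcommand{\hS}{\widehat S}
\newcommand{\hR}{\widehat R}
\newcommand{\tR}{\widetilde R}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Online Budget Allocation with Censored Feedback and Known Curves:\\
Adversarial Rewards Cost Only a $\mathrm{poly}(K,\log T)$ Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner repeatedly splits a budget among $K$ tasks. A task that receives a share $x$ is completed with probability $F_k(x)$, and its reward in $[0,1]$ is earned and observed only in that case. The curves $F_k$ are known and nondecreasing, but otherwise arbitrary. With i.i.d.\ rewards, some curves allow regret far below $\sqrt T$. We prove that every such minimax rate survives the removal of the stochastic assumption: for \emph{every} family of curves, the minimax expected regret against an adaptive adversary is at most $O(K^4\log^3(KT))$ times one plus the i.i.d.\ minimax regret. Our bound also holds sequence by sequence. There, the benchmark is the hardest i.i.d.\ problem with only \emph{two} candidate mean vectors, centered at half of a running average of the rewards. An explicit geometric quantity determines both minimax rates up to $\mathrm{poly}(K,\log T)$ factors and additive terms. For fixed $K$, it gives $O(\log^3T)$ for concave power curves and $\widetilde\Theta(T^{1/3})$ for the curves $1-e^{-x}$. Finally, for arbitrary curves, mixing any fixed reward sequence with a single uniform random vector, drawn once and given weight $\sigma$, makes expected regret $O(K^2\log^4(KT)/\sigma)$ achievable.
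\end{abstract}

\section{Introduction}

Bandit problems are usually studied under one of two hypotheses: the rewards are i.i.d., or they are chosen by an adversary \citep{LS20}. In the multi-armed bandit, both lead to minimax regret of order $\sqrt T$. Faster rates typically combine a stochastic assumption with some structure of the action set, and it is often unclear which of the two is responsible.

We answer this question for the budget-allocation model of \citet{BCCC25}. There, a learner divides a budget among $K$ tasks, a larger share makes a task more likely to be completed, and only completed tasks pay and reveal their rewards. For i.i.d.\ rewards, \citet{BCCC25} show that the regret is $\widetilde\Theta(K\sqrt T)$ for the worst curves. They also prove an instance-dependent $O(\log^2T)$ bound when the curves are strongly concave with infinite slope at zero and all means are positive. Their analysis estimates a fixed mean vector, which need not exist in their motivating applications.
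\begin{itemize}[wide]
\item In crowdsourcing, the quality of a worker changes with experience and fatigue, and may respond to earlier payments.
\item In autobidding, the value of an item follows seasons and trends, and may depend on which auctions were won before.
\end{itemize}
We show that, up to a factor polynomial in $K$ and $\log T$, the minimax rate is a property of the curves alone.

\subsection{Setting}

Fix integers $K,T\ge2$. Let $\Delta_K$ be the probability simplex, with vertices $e_1,\dots,e_K$. The learner knows $T$ and the nondecreasing \emph{budget-to-success curves} $F_1,\dots,F_K\colon[0,1]\to[0,1]$. We write $F(x)\ceq(F_1(x_1),\dots,F_K(x_K))$. Each round $t\in[T]$ proceeds as follows.
\begin{enumerate}
\item The adversary chooses $G_t\in[0,1]^K$, possibly at random and as a function of all earlier rounds.
\item The learner draws $X_t\in\Delta_K$, using its past observations and fresh randomness.
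\item Completion indicators $B_{t,k}\sim\mathrm{Bernoulli}(F_k(X_{t,k}))$ are drawn with fresh randomness. The learner gains $\ip{G_t,B_t}$ and observes $B_{t,k}$ and $B_{t,k}G_{t,k}$ for each $k$.
\end{enumerate}
Let $\cP$ be the closed convex hull of $F(\Delta_K)$. For $S\in\R^K$ and $p\in\cP$, define the optimal value and the gap
\[
h(S)\ceq\max_{p\in\cP}\ip{S,p}=\sup_{x\in\Delta_K}\ip{S,F(x)},\qquad g_S(p)\ceq h(S)-\ip{S,p}.
\]
With $S_t\ceq G_1+\dots+G_t$, the \emph{regret} is
\[
R_T\ceq\E\Bigl[h(S_T)-\sum_{t=1}^T\ip{G_t,F(X_t)}\Bigr].
\]
Note that the best allocation is chosen inside the expectation. We let $\Radv_T(F)$ be the infimum over algorithms of the supremum of $R_T$ over adversaries.

For i.i.d.\ rewards with mean $\mu$, \citet{BCCC25} use the \emph{pseudo-regret} $\bar R_T\ceq\sum_{t\le T}\E[g_\mu(F(X_t))]$. We let $\Riid_T(F)$ be its minimax value over all reward distributions on $[0,1]^K$. Jensen's inequality gives $\Riid_T(F)\le\Radv_T(F)$. In both quantities the curves are fixed.

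We also use a more demanding, local benchmark. Write $\bar R_n(\mu)$ for the pseudo-regret over $n$ rounds when rewards are independent Bernoulli variables with means $\mu$. For $\mu\in[0,\frac12]^K$, the \emph{two-point regret} at $\mu$ is
\begin{equation}\label{e:twopoint}
\fC_n(\mu)\ceq\sup_{k\in[K],\ 0\le\e\le\mu_k}\ \inf_{\text{algorithms}}\ \max\bigl\{\bar R_n(\mu+\e e_k),\,\bar R_n(\mu-\e e_k)\bigr\}.
\end{equation}
The algorithm in \eqref{e:twopoint} is told $\mu$, $k$ and $\e$, and only has to learn a sign. Since the pseudo-regret is nondecreasing in time, $\fC_n(\mu)\le\Riid_T(F)$ for $n\le T$.

Throughout, $L\ceq20\log(KT)$, so that $L>27$. The letter $C$ denotes a universal constant that may change between occurrences.

\subsection{Our contributions}

Unless specific curves are named, our results hold for all known nondecreasing curves, including nonconcave and discontinuous ones.
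\begin{itemize}[wide]
\item Our main result (Theorem~\ref{t:main}) is an algorithm that, against every adaptive adversary, satisfies
\[
R_T\le CK^4L^3\Bigl(1+\E\max_{t\in[T]}\fC_t\bigl(\tfrac{S_t}{2t}\bigr)\Bigr).
\]
In particular, $\Radv_T(F)\le CK^4L^3(1+\Riid_T(F))$ for every $F$.
\item We characterize both minimax regrets, up to $\mathrm{poly}(K,\log T)$ factors and additive terms, by an explicit \emph{width} of the near-optimal allocations (Theorems~\ref{t:upper}--\ref{t:main}).
\item For the power curves $F_k(x)=x^{a_k}$ with $a_k\in(0,1)$, we obtain regret $CK^2L^3\sum_k(1-a_k)^{-1}$ against every adversary. For $F_k(x)=1-e^{-x}$ and fixed $K$, the minimax rate is $\widetilde\Theta(T^{1/3})$ in both models (Corollary~\ref{c:examples}).
\item We show that a single random perturbation of weight $\sigma$, applied to any fixed reward sequence, gives regret $CK^2L^4/\sigma$ (Theorem~\ref{t:smoothed}). This uses the same algorithm with a different restart schedule, under which it also keeps a $\widetilde O(K\sqrt T)$ guarantee against every adversary.
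\end{itemize}

\subsection{Techniques and challenges}

\paragraph{Why the usual fast-rate arguments do not apply.}
Optimism and self-bounding arguments use a fixed action that is optimal in expectation in every round. The analysis of follow-the-leader on curved sets needs no such action, but it requires that the leader move smoothly and that all rewards be observed. In our setting the leader can jump, and the cumulative reward of a rarely completed task is known only roughly.

\paragraph{Spending accumulated gaps.}
Suppose that the regret against the current leader is $\Psi$. Then the regret against any other $u\in\cP$ is $\Psi-g_{S_t}(u)$. Over the next epoch, the learner can thus afford to lose a fraction of $g_{S_t}(u)$ to $u$, whatever the future rewards are. We choose a baseline $q$ and run a subroutine whose regret against $u$ is a weighted distance from $u$ to $q$, plus a polylogarithmic term. A suitable $q$ makes this distance smaller than a fraction of the gap, up to an additive error given by the width.

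\paragraph{Gaps that cannot be observed.}
The gaps are estimated from censored data, and an early estimation error cannot be repaired later because rewards do not repeat. We therefore control the estimated regret plus a multiple of its own error bound. Decreasing this multiple slowly from $2$ to $1$ pays for the overestimated gaps.

\paragraph{From the width to two hypotheses.}
Our upper bound involves the width at an inflated noise level. Inflating the noise amounts to shortening the horizon, so a two-point argument applied to an initial segment of the rounds recovers the same quantity.

\subsection{Related work}

The model and the fast rate under diminishing returns are due to \citet{BCCC25}. \citet{MFPSP26} study a related stochastic model with unknown parametric curves, such as exponential ones.

The closest general comparison of stochastic and adversarial learning is by \citet{FRSS22}. They show that adversarial regret is governed by the decision-estimation coefficient of the convex hull of the model class. Our class is convex, so their principle suggests the minimax part of Theorem~\ref{t:main}, and their upper bound may offer another route to it. Their converse, however, involves a localized coefficient and algorithms with controlled tails, and their bounds concern the worst case over a class. We compare directly with i.i.d.\ pseudo-regret, at all rates down to polylogarithmic ones, and for individual sequences.

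With full information, curvature of the action set gives fast rates on adversarial sequences that satisfy a growth or sign condition \citep{HLGS17,Mol23}. See \citet{TI24} for stochastic refinements. Best-of-both-worlds semi-bandit algorithms are logarithmic on stochastic instances with a gap and guarantee $\sqrt T$ against adversaries \citep{ZLW19}. For adversarial multi-armed bandits, \citet{SS14} and \citet{PL19} obtain polylogarithmic regret when one arm eventually keeps a linear lead. Our bounds require neither a persistent leader nor a positive minimum gap.

Our algorithm reuses several known ideas. Small regret against a baseline goes back to \citet{EKMW08}, and is studied with partial feedback by \citet{Lat15}, \citet{MSSVC25} and \citet{HCV26}. Our subroutine adapts the regularizer and stabilizing penalty of parameter-free mirror descent \citep{JC22}, a hybrid of Tsallis entropy and the log-barrier \citep{PL19}, and bonuses in the spirit of \citet{ACFS02} and \citet{LLWZ20}. The benchmark \eqref{e:twopoint} is modeled on the hardest two-point subproblems of \citet{DL91} and \citet{CL15}. A single perturbation drives the full-information analysis of \citet{KV05}, and polylogarithmic regret on average over the means of an i.i.d.\ bandit is classical \citep{Lai87}.

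\section{Algorithm and regret on individual sequences}

For $S\in\R^K$ and $V\in[0,\infty)^K$, define the \emph{width}
\begin{equation}\label{e:width}
W(S,V)\ceq\sup_{p,p'\in\cP}\Bigl\{\sum_{k=1}^K\sqrt{V_k}\bigl(\sqrt{p_k}-\sqrt{p'_k}\bigr)_+-g_S(p)-g_S(p')\Bigr\}.
\end{equation}
It is large when two nearly optimal allocations have very different completion probabilities. It is nonnegative and nondecreasing in $V$, and $W(cS,c^2V)=cW(S,V)$ for $c>0$.

\paragraph{The decision set.}
If $F_k(1)=0$, coordinate $k$ vanishes on $\cP$, and we omit it from the algorithm and its analysis. Choose a finite set $\cX\subset\Delta_K$ containing $e_1,\dots,e_K$ such that $F(\cX)$ is $\frac1T$-dense in $F(\Delta_K)$ in the supremum norm. Let
\[
\cQ\ceq\bigl(1-\tfrac1T\bigr)\conv F(\cX)+\tfrac1{KT}\textstyle\sum_{k=1}^KF(e_k).
\]
Every $p\in\cQ$ equals $\E[F(X)]$ for some random $X\in\cX$. Moreover, for all $p\in\cQ$ and $S\in[0,T]^K$,
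\begin{equation}\label{e:Q}
\frac{F_k(1)}{KT}\le p_k\le F_k(1),\qquad h(S)\le\max_{u\in\cQ}\ip{S,u}+2K.
\end{equation}

\paragraph{Epochs.}
The algorithm plays $p_t\in\cQ$, forms the estimates $\hG_{t,k}\ceq B_{t,k}G_{t,k}/p_{t,k}$, and keeps their running sum $\hS$. Time is divided into at most $N$ epochs, each with \emph{allowances} $v_1,\dots,v_K$ fixed at its start. We consider two schedules, both truncated at time $T$.
\begin{itemize}[wide]
\item \textbf{Reward schedule} ($N\ceq KL$). Set $v_k\ceq\hS_k+1/F_k(1)$. The epoch ends after the first round in which, for some $k$, the sum of $\hG_{t,k}$ over the epoch exceeds $v_k$. Each such ending doubles some $v_k$, and $1\le v_kF_k(1)\le1+KT^2$ by \eqref{e:Q}. So there are at most $1+K\log_2(1+KT^2)\le N$ epochs.
\item \textbf{Dyadic schedule} ($N\ceq L$). Epochs start after $n=0,1,2,4,8,\dots$ rounds, with $v_k\ceq\max\{n,1\}$.
\end{itemize}

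\paragraph{The regularizer.}
Given the allowances and a baseline $q\in\cQ$, let
\[
\zeta_k(y)\ceq\sqrt{\frac{Lv_k}{y}}+\frac Ly,\qquad r_k\ceq\frac{16\,\zeta_k(q_k)}{L},\qquad d(u)\ceq\sum_k\zeta_k(q_k)\,|u_k-q_k|.
\]
Up to a constant, $\zeta_k(y)$ is the confidence radius for the total reward of task $k$ in the epoch when the task is completed at rate $y$. Define convex functions $\psi_k$ on $\R$ and $\chi_k$ on $(0,\infty)$ by $\psi_k(q_k)=\chi_k(q_k)=0$ and
\[
\psi_k'(y)\ceq r_k\sgn(y-q_k)\log\Bigl(1+\frac{T|y-q_k|}{q_k}\Bigr),\qquad\chi_k'(y)\ceq400\bigl(\zeta_k(q_k)-\zeta_k(y)\bigr).
\]
Let $\phi(p)\ceq\sum_k(\psi_k(p_k)+\chi_k(p_k))$. We write $D_f$ for the Bregman divergence of $f$, and set $\sgn0\ceq0$.

\begin{algo}\label{a:main}
Choose a schedule and let $\Lambda\ceq10400N$. Initialize $\hS\ceq0$ and the \emph{uncertainty function} $U\equiv0$ on $\cQ$. In each epoch, do the following.
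\begin{enumerate}
\item Set the allowances and compute the baseline
\begin{equation}\label{e:baseline}
q\ceq\argmax_{p\in\cQ}\Bigl\{\ip{\hS,p}-2U(p)+\Lambda\sum_k\bigl(2\sqrt{Lv_kp_k}+L\log p_k\bigr)\Bigr\}.
\end{equation}
Start the epoch at $p_t\ceq q$, with thresholds $\tau_k\ceq q_k/4$.
\item In each round $t$ of the epoch:
\begin{enumerate}
\item Play a random $X_t$ with $\E[F(X_t)]=p_t$. Compute $\hG_t$ and add it to $\hS$.
\item For each $k$: if $p_{t,k}<\tau_k$, set the \emph{bonus} $b_{t,k}\ceq\zeta_k(p_{t,k})$ and reset $\tau_k\ceq p_{t,k}/2$. Otherwise set $b_{t,k}\ceq0$.
\item With $\omega_{t,k}\ceq\min\{1,\hG_{t,k}/r_k\}$, set
\[
z_{t,k}\ceq\hG_{t,k}+\frac{16\,\omega_{t,k}}{q_k}\sgn(q_k-p_{t,k})+96\,b_{t,k},\qquad
p_{t+1}\ceq\argmax_{p\in\cQ}\bigl\{\ip{z_t,p}-D_\phi(p,p_t)\bigr\}.
\]
\end{enumerate}
\item Let $b$ be the sum of the vectors $b_t$ over the epoch. Add the function $u\mapsto24\bigl(d(u)+\ip{b,u}\bigr)$ to $U$.
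\end{enumerate}
\end{algo}

The function $U$ is convex and nonnegative. Hence both optimization problems have strictly concave objectives and unique solutions.

\begin{theorem}\label{t:upper}
There is a universal constant $C_0\ge1$ such that, for all known nondecreasing curves and every adaptive adversary, Algorithm~\ref{a:main} satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item With the reward schedule,
\[
R_T\le\E\max_{t\in[T]}W\bigl(S_t,\,C_0K^2L^3S_t\bigr)+C_0K^3L^3.
\]
\item With the dyadic schedule, writing $\mathbf 1\ceq(1,\dots,1)$,
\[
R_T\le\frac1L\sum_{n\in\{1,2,4,\dots\},\ n<T}\E\,W\bigl(S_n,\,C_0L^3n\mathbf 1\bigr)+C_0KL^3.
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Let $\hR(u)$ be the estimated regret against $u$. Up to a martingale that does not depend on $u$, it differs from the true regret by at most $U(u)$ (Lemma~\ref{l:error}). During an epoch, $\hR(u)+2U(u)$ grows by $O(d(u)+KL^2)$ (Lemma~\ref{l:epoch}). If $\Psi$ is an upper bound on $\hR+U$, then $\Gamma\ceq\Psi-\hR+2U$ overestimates the gaps, up to $2K$. The optimality condition for \eqref{e:baseline} then bounds $\Lambda d(u)$ by $2\Gamma(u)$, plus a width and an additive term (Lemma~\ref{l:baseline}). An induction on the epochs concludes. The full proof is in Appendices~\ref{s:prelim} and~\ref{s:upper}.
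\end{proofsketch}

\begin{remark}[Other action sets]
The proofs of Theorems~\ref{t:upper}--\ref{t:smoothed} use the form of $F$ only to know that $F(e_k)$ maximizes coordinate $k$. They therefore apply to any known compact set of completion-probability vectors in $[0,1]^K$, including every combinatorial semi-bandit.
\end{remark}

\section{Lower bound and comparison with i.i.d.\ rewards}

We next show that the width is unavoidable, even for a learner that knows everything about an i.i.d.\ instance except one sign.

\begin{theorem}\label{t:lower}
For all nondecreasing curves, $n\ge1$, $S\in[0,n]^K$ and $\beta\ge1$,
\[
W(S,\beta S)\le256e^3K^2\beta\Bigl(1+\fC_n\bigl(\tfrac S{2n}\bigr)\Bigr).
\]
\end{theorem}

\begin{proofsketch}
At the price of a factor $K^2$, we may keep a single coordinate $k$ in \eqref{e:width}. A pair $p,p'$ then determines a shift $\e$ of the $k$-th mean for which $p$ is the better choice under $+\e$ and $p'$ is the better choice under $-\e$. Under $-\e$, a learner with small regret cannot complete task $k$ much more often than $p$ does. It therefore cannot identify the sign within the first $n/(32K^2\beta)$ rounds. The full proof is in Appendix~\ref{s:lower}.
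\end{proofsketch}

Halving the means keeps the Bernoulli variances proportional to the means, and does not change which allocations are optimal. We can now state the main result. Let
\[
\cW_T(F)\ceq\sup_{S\in[0,T]^K}W(S,S).
\]

\begin{theorem}\label{t:main}
For all known nondecreasing curves and every adaptive adversary, Algorithm~\ref{a:main} with the reward schedule satisfies
\begin{equation}\label{e:local}
R_T\le CK^4L^3\Bigl(1+\E\max_{t\in[T]}\fC_t\bigl(\tfrac{S_t}{2t}\bigr)\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{e:equiv}
\Riid_T(F)\le\Radv_T(F)\le CK^4L^3\bigl(1+\Riid_T(F)\bigr).
\end{equation}
Moreover,
\begin{equation}\label{e:char}
\frac{\cW_T(F)}{CK^2}-1\le\Riid_T(F)\le\Radv_T(F)\le CK^2L^3\bigl(\cW_T(F)+K\bigr),
\end{equation}
and the same algorithm attains the last bound.
\end{theorem}

\begin{proof}
For \eqref{e:local}, combine Theorem~\ref{t:upper}(a) with Theorem~\ref{t:lower} for $n=t$, $S=S_t$ and $\beta=C_0K^2L^3$. Since $\fC_t\le\Riid_T(F)$, \eqref{e:equiv} follows. The first inequality in \eqref{e:char} is Theorem~\ref{t:lower} with $n=T$ and $\beta=1$. The last one follows from Theorem~\ref{t:upper}(a), because $W(S,\beta S)=\beta W(S/\beta,S/\beta)\le\beta\cW_T(F)$ for $\beta\ge1$.
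\end{proof}

By \eqref{e:char}, finding the rate of a family of curves reduces to a deterministic calculation. We carry out two of them in Appendix~\ref{s:examples}.

\begin{corollary}\label{c:examples}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $F_k(x)=x^{a_k}$ with $a_k\in(0,1)$, then $\Radv_T(F)\le CK^2L^3\sum_{k=1}^K\frac1{1-a_k}$.
\item If $F_k(x)=1-e^{-x}$ for all $k$, then
\[
\frac{T^{1/3}}{CK^2}-1\le\Riid_T(F)\le\Radv_T(F)\le CK^3L^3T^{1/3}.
\]
\end{enumerate}
\end{corollary}

Compared with Theorem~1 of \citet{BCCC25}, part (a) has one more logarithm. In exchange, it needs neither i.i.d.\ rewards nor a lower bound on the means. Part (b) shows that strong concavity alone does not give polylogarithmic minimax regret under censoring.

\section{Polylogarithmic regret without diminishing returns}

Theorem~\ref{t:upper}(b) depends on the rewards only through $O(\log T)$ partial sums, taken at fixed times. A small amount of randomness makes all of their widths small on average, whatever the curves are.

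\begin{theorem}\label{t:smoothed}
For all known nondecreasing curves, Algorithm~\ref{a:main} with the dyadic schedule has both of the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item Fix any $A_1,\dots,A_T\in[0,1]^K$ and $\sigma\in(0,1]$, all unknown to the learner. Draw one vector $Y$ uniformly from $[0,1]^K$ and let $G_t\ceq(1-\sigma)A_t+\sigma Y$ for all $t$. Then, with the expectation also taken over $Y$,
\[
R_T\le\frac{CK^2L^4}{\sigma}.
\]
\item Let $M\ceq\sup_{x\in\Delta_K}\sum_kF_k(x_k)\le K$. Against every adaptive adversary, $R_T\le C\bigl(\sqrt{KMTL}+KL^3\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Along coordinate $k$, the derivative of $h$ is nondecreasing and lies in $[0,1]$. A large width at $S$ forces one of these derivatives to increase sharply near $S$. Since the total increase is bounded, a randomly shifted point is rarely near such a place. The full proof is in Appendix~\ref{s:smoothed}.
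\end{proofsketch}

Part (a) covers the threshold curves for which \citet{BCCC25} prove an $\Omega(K\sqrt T)$ lower bound. Once $Y$ is drawn, the rewards are deterministic and need not be stationary in any sense.

\section{Conclusions, limitations and future work}

For budget allocation with known curves and censored feedback, adaptive adversaries and i.i.d.\ rewards have the same minimax dependence on $T$, up to logarithms. On individual sequences, the regret is controlled by two-hypothesis stochastic problems centered at the halved running averages.

We do not claim that our powers of $K$ and $\log T$ are optimal, and our constants are large. In particular, our results do not settle whether the $\log^2T$ rate of \citet{BCCC25} is tight. Our bounds hold in expectation and use a known horizon. They are statistical guarantees: each step is a convex program, but $\cQ$ may have exponentially many vertices. Some knowledge of the curves is needed, since unknown monotone curves force linear regret \citep[Appendix~A]{BCCC25}. Natural next questions are the best factor in \eqref{e:equiv}, and whether \eqref{e:local} has an analogue for budgets that vary over time.

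\appendix

\section{Preliminary results}\label{s:prelim}

Let $\E_t$ denote conditional expectation given the first $t-1$ rounds and $G_t$. This information determines $p_t$, $b_t$ and the parameters of the current epoch. We have $\E_tB_{t,k}=p_{t,k}$, so $\E_t\hG_t=G_t$. Also, $\hG_{t,k}\le1/p_{t,k}$ and $|\hG_{t,k}-G_{t,k}|\le1/p_{t,k}$.

\begin{lemma}\label{l:conc}
There is an event $\cE$ of probability at least $1-\frac1{KT}$ on which, for all $k$, all intervals $I\subset[T]$, all $\lambda\in(0,1]$ and all $0<\tau\le\min_{t\in I}p_{t,k}$,
\begin{align}
\Bigl|\sum_{t\in I}(\hG_{t,k}-G_{t,k})\Bigr|&\le\lambda\sum_{t\in I}G_{t,k}+\frac L{\lambda\tau},\label{e:conc1}\\
\sum_{t\in I}\omega_{t,k}&\le2\sum_{t\in I}\E_t\omega_{t,k}+L.\label{e:conc2}
\end{align}
\end{lemma}

\begin{proof}
Let $Z_t\in[0,1]$ be determined by the end of round $t$, and let $\lambda'\in(0,1]$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_te^{\pm\lambda'(Z_t-\E_tZ_t)}\le e^{\lambda'^2\E_tZ_t}$. Apply Markov's inequality to the resulting supermartingale. For a fixed interval and sign, the bound
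\[
\pm\sum_{t\in I}(Z_t-\E_tZ_t)\le\lambda'\sum_{t\in I}\E_tZ_t+\frac L{4\lambda'}
\]
fails with probability at most $e^{-L/4}=(KT)^{-5}$.

Taking $Z_t=\omega_{t,k}$ and $\lambda'=1$ gives \eqref{e:conc2}. We also take $Z_t=\tau'\hG_{t,k}\I\{p_{t,k}\ge\tau'\}$ with both signs, for all $\lambda'=2^i/T\le1$ and $\tau'=2^lF_k(1)/(KT)\le F_k(1)$ with integers $i,l\ge0$. In total there are at most $KT^2(2KT^2+1)\le(KT)^4$ events, and we let $\cE$ be their intersection.

It suffices to prove \eqref{e:conc1} for $\tau=\min_{t\in I}p_{t,k}$. If $\lambda<1/T$, it is trivial, because the left side is at most $T/\tau$. Otherwise, round $\lambda$ and $\tau$ down to the two grids, which loses at most a factor $2$ in each.
\end{proof}

For a round $t$ in an epoch with baseline $q$, let $c_{t,k}\ceq q_k$ if task $k$ has received no bonus in this epoch up to and including round $t$. Let $c_{t,k}\ceq0$ otherwise. The vector $c_t$ is determined before round $t$. In the first case $p_{t,k}\ge q_k/4$, so in both cases
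\begin{equation}\label{e:c}
|c_{t,k}-p_{t,k}|\le3p_{t,k}.
\end{equation}

\begin{lemma}\label{l:error}
On $\cE$, for either schedule, every epoch $I$ satisfies
\begin{align}
\Bigl|\sum_{t\in I}\ip{\hG_t-G_t,u-c_t}\Bigr|&\le24\bigl(d(u)+\ip{b,u}\bigr)&&\text{for all }u\in\cQ,\label{e:err1}\\
\sum_{t\in I}\hG_{t,k}&\le2\sum_{t\in I}G_{t,k}+\frac{4L}{q_k}+2b_k&&\text{for all }k.\label{e:err2}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$ and drop it from the notation. Let $J\subset I$ be an interval on which $p_t\ge\tau$. We claim that $\sum_JG_t\le2v+5L/\tau$. For the dyadic schedule this holds because $|I|\le v$. For the reward schedule, the stopping rule gives $\sum_J\hG_t\le v+1/\tau$. Then \eqref{e:conc1} with $\lambda=\frac12$ gives $\sum_JG_t\le2v+(2+4L)/\tau$, proving the claim. Using \eqref{e:conc1} again, with $\lambda=\min\{1,\sqrt{L/(v\tau)}\}$, we get
\begin{equation}\label{e:radius}
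\Bigl|\sum_{t\in J}(\hG_t-G_t)\Bigr|\le2\sqrt{\frac{Lv}\tau}+\frac{5L}\tau+\zeta(\tau)\le6\zeta(\tau).
\end{equation}

Split $I$ into the interval $J_0$ where $c_t=q$ and the interval $J_1$ where $c_t=0$. On $J_0$ we may take $\tau=q/4$, and $6\zeta(q/4)\le24\zeta(q)$. If $J_1$ is nonempty, let $\ell$ be the last round of $I$ with a bonus. On $J_1$ we may take $\tau=p_\ell/2$, and $6\zeta(p_\ell/2)\le12\zeta(p_\ell)\le12b$. By \eqref{e:radius}, this coordinate contributes at most $24\zeta(q)|u-q|+12bu$ to \eqref{e:err1}.

Finally, \eqref{e:err2} follows from \eqref{e:conc1} with $\lambda=1$ on $J_0$ and $J_1$, since $2L/p_\ell\le2b$.
\end{proof}

\section{Regret on individual sequences: missing details}\label{s:upper}

The first lemma shows that, within an epoch, the estimated regret and twice its error bound are together controlled by the distance to the baseline.

\begin{lemma}\label{l:epoch}
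On $\cE$, for either schedule, every epoch $I$ and every $u\in\cQ$ satisfy
\[
\sum_{t\in I}\ip{\hG_t,u-p_t}+48\bigl(d(u)+\ip{b,u}\bigr)\le1300\bigl(d(u)+KL^2\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: mirror descent.}
Let $p_t^+$ be the output of step 2(c) in round $t$. Its optimality condition and the three-point identity give
\[
\ip{z_t,u-p_t}\le D_\phi(u,p_t)-D_\phi(u,p_t^+)+\ip{z_t,p_t^+-p_t}-D_\phi(p_t^+,p_t).
\]
The epoch starts at $q$ and $D_\phi(u,q)=\phi(u)$. Summing over $t$, we obtain
\begin{equation}\label{e:omd}
\sum_{t\in I}\ip{z_t,u-p_t}\le\phi(u)+\sum_{t\in I}\sum_ks_{t,k},\qquad
s_{t,k}\ceq\sup_{y>0}\bigl\{z_{t,k}(y-p_{t,k})-D_{\psi_k+\chi_k}(y,p_{t,k})\bigr\}.
\end{equation}
From now on we fix $k$ and drop it from the notation. Note that $rq\ge16$ and $r\le\zeta(q)$. The first inequality gives $16\omega_t/q\le\hG_t$, so
\begin{equation}\label{e:z}
0\le z_t\le2\hG_t+96b_t\le\frac2{p_t}+96b_t\le97\zeta(p_t).
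\end{equation}

\emph{Step 2: stability.}
We claim that
\begin{equation}\label{e:stab}
s_t\le16\omega_t\Bigl(\frac{|p_t-q|}q+\frac1T\Bigr)+96b_tp_t+2\,\I\{b_t>0\}.
\end{equation}

Suppose first that $p_t\ge q/4$. Then $b_t=0$ and $z_t\le2\hG_t\le8/q\le r$, so $\omega_t=\hG_t/r$. Discard $D_\chi$ and let $\xi\ceq\psi'(p_t)$. The convex conjugate of $\psi$ satisfies $(\psi^*)''(x)=\frac q{Tr}e^{|x|/r}$. In particular, $(\psi^*)''(\xi)=(|p_t-q|+q/T)/r$. Therefore
\[
s_t\le\int_0^{z_t}(z_t-x)(\psi^*)''(\xi+x)\,\mathrm dx
\le(\psi^*)''(\xi)\,r^2\Bigl(e^{z_t/r}-1-\frac{z_t}r\Bigr)
\le\frac{z_t^2}r\Bigl(|p_t-q|+\frac qT\Bigr).
\]
Since $z_t^2\le4\hG_t^2\le16\hG_t/q$, this proves \eqref{e:stab}.

Suppose now that $p_t<q/4$, and discard $D_\psi$. We have $\zeta(y)-\zeta(2y)\ge\zeta(y)/4$. By \eqref{e:z}, it follows that $\chi'(2p_t)-\chi'(p_t)\ge100\zeta(p_t)\ge z_t$. Hence the concave function $y\mapsto z_t(y-p_t)-D_\chi(y,p_t)$ attains its maximum in $[p_t,2p_t]$.

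If $b_t>0$, this gives $s_t\le z_tp_t\le2+96b_tp_t$, as required. If $b_t=0$, we use that $\chi''(y)\ge200\zeta(y)/y\ge50\zeta(p_t)/p_t$ on $[p_t,2p_t]$. Then
\[
s_t\le\frac{z_t^2p_t}{100\zeta(p_t)}\le\frac{\hG_t}{25\zeta(p_t)}\le\omega_t,
\]
because $\hG_tp_t\le1$, $\hG_t\le\zeta(p_t)$ and $r\le\zeta(p_t)$. As $|p_t-q|/q\ge\frac34$, \eqref{e:stab} follows.

\emph{Step 3: the two corrections pay for the stability.}
We have $\sgn(q-p_t)(u-p_t)\ge|p_t-q|-|u-q|$. With \eqref{e:stab}, this gives
\[
s_t-(z_t-\hG_t)(u-p_t)\le\frac{16\omega_t}q|u-q|+\frac{16}T+2\,\I\{b_t>0\}-96b_t(u-2p_t).
\]
In a round with a bonus we have $p_t<q/4$, and so $96(u-2p_t)\ge48u-192p_t(1-u/q)_+$. The values of $p_t$ in these rounds start below $q/4$ and at least halve each time. By \eqref{e:Q} there are at most $L$ such rounds, and
\[
\sum_{t\in I}b_tp_t=\sum_{t:\,b_t>0}\bigl(\sqrt{Lvp_t}+L\bigr)\le2\sqrt{Lvq}+L^2.
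\]

Next, $\sum_I\omega_t\le2v/r+L$. For the reward schedule, this holds because the stopping rule gives $\sum_I\omega_t\le v/r+1$. For the dyadic schedule, it follows from \eqref{e:conc2} and $\E_t\omega_t\le1/r$. Thus
\[
\frac{16}q\sum_{t\in I}\omega_t\le\frac{2Lv}{q\zeta(q)}+\frac{16L}q\le16\zeta(q).
\]
Combining these bounds yields
\begin{equation}\label{e:corr}
\sum_{t\in I}\bigl(s_t-(z_t-\hG_t)(u-p_t)\bigr)\le400\zeta(q)|u-q|+192L^2+2L+16-48bu.
\end{equation}

\emph{Step 4: the regularizer.}
By \eqref{e:Q}, $u/q\in[\frac1{KT},KT]$. Hence
\[
\psi(u)\le r\log(1+KT^2)\,|u-q|\le2\zeta(q)|u-q|.
\]
If $u\ge q$, then $\chi(u)\le400\zeta(q)(u-q)$. If $u<q$, then
\[
\chi(u)\le400\int_u^q\zeta(y)\,\mathrm dy=800\sqrt{Lv}\,(\sqrt q-\sqrt u)+400L\log\frac qu\le800\zeta(q)|u-q|+400L^2.
\]
Insert these bounds and \eqref{e:corr} into \eqref{e:omd}, summing over the coordinates. We obtain
\[
\sum_{t\in I}\ip{\hG_t,u-p_t}+48\ip{b,u}\le1202\,d(u)+600KL^2.
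\]
Adding $48d(u)$ to both sides proves the lemma.
\end{proof}

We now number the epochs $j=1,\dots,J$, where $J\le N$. Let $t_j$ be the last round of epoch $j$, and let $U_j$ be the uncertainty function after it, with $t_0\ceq0$ and $U_0\equiv0$. Define
\[
\hR_j(u)\ceq\sum_{t\le t_j}\ip{\hG_t,u-p_t},\qquad
\tR_j(u)\ceq\sum_{t\le t_j}\ip{G_t,u-p_t}+\sum_{t\le t_j}\ip{\hG_t-G_t,c_t-p_t}.
\]
Their difference is $\sum_{t\le t_j}\ip{\hG_t-G_t,u-c_t}$. So on $\cE$, \eqref{e:err1} gives
\begin{equation}\label{e:sandwich}
|\hR_j(u)-\tR_j(u)|\le U_j(u)\qquad\text{for all }u\in\cQ.
\end{equation}
For epoch $j$, let $v^\circ\ceq2S_{t_{j-1}}$ under the reward schedule and $v^\circ\ceq v$ under the dyadic schedule. Put
\[
W_j\ceq W\bigl(S_{t_{j-1}},\,16\Lambda^2Lv^\circ\bigr).
\]
The next lemma relates the distance from the baseline to the slack accumulated so far.

\begin{lemma}\label{l:baseline}
Assume that $\cE$ holds and that $\hR_{j-1}+U_{j-1}\le\Psi$ on $\cQ$ for some number $\Psi$. Let $\Gamma\ceq\Psi-\hR_{j-1}+2U_{j-1}$. Then the distance $d$ of epoch $j$ satisfies
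\[
\Lambda d(u)\le2\Gamma(u)+W_j+5\Lambda^2KL\qquad\text{for all }u\in\cQ.
\]
\end{lemma}

\begin{proof}
Write $S\ceq S_{t_{j-1}}$ and $U\ceq U_{j-1}$. By \eqref{e:sandwich}, $\max_\cQ\tR_{j-1}\le\Psi$. The function $\tR_{j-1}$ is affine with gradient $S$. Hence \eqref{e:sandwich} and \eqref{e:Q} give
\begin{equation}\label{e:gamma}
\Gamma(p)\ge\max_\cQ\tR_{j-1}-\tR_{j-1}(p)+U(p)\ge g_S(p)+U(p)-2K\qquad\text{for all }p\in\cQ.
\end{equation}

Up to an additive constant, the objective in \eqref{e:baseline} is $-\Gamma(p)$ plus a differentiable function with partial derivatives $\Lambda\zeta_k(p_k)$. Since $\Gamma$ is convex, moving from the maximizer $q$ toward $u$ shows that
\[
\Lambda\sum_k\zeta_k(q_k)(u_k-q_k)\le\Gamma(u)-\Gamma(q).
\]
Now use $|x|=x+2(-x)_+$ and $\zeta_k(q_k)(q_k-u_k)_+\le2\sqrt{Lv_k}(\sqrt{q_k}-\sqrt{u_k})_++L$. We get
\begin{equation}\label{e:dist}
\Lambda d(u)\le\Gamma(u)-\Gamma(q)+4\Lambda\sum_k\sqrt{Lv_k}\,(\sqrt{q_k}-\sqrt{u_k})_++2\Lambda KL.
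\end{equation}

We claim that $v\le v^\circ+\eta$ coordinatewise, for some $\eta\ge0$ with $\ip{\eta,q}\le U(q)+5KLN$. For the dyadic schedule, take $\eta=0$. For the reward schedule, \eqref{e:err2} lets us take
\[
\eta_k\ceq\frac1{F_k(1)}+\sum_{i<j}\Bigl(\frac{4L}{q_k^{(i)}}+2b_k^{(i)}\Bigr),
\]
where superscripts indicate the epoch. The claim follows from the definition of $U$, from $q_k\le F_k(1)$, and from
\[
\frac{Lq_k}{q_k^{(i)}}\le L+\zeta_k^{(i)}\bigl(q_k^{(i)}\bigr)\bigl|q_k-q_k^{(i)}\bigr|.
\]

We have $\sqrt{v_k}\le\sqrt{v_k^\circ}+\sqrt{\eta_k}$ and $4\Lambda\sqrt{L\eta_kq_k}\le\eta_kq_k+4\Lambda^2L$. By \eqref{e:width}, the third term on the right of \eqref{e:dist} is therefore at most
\[
W_j+g_S(u)+g_S(q)+U(q)+5KLN+4\Lambda^2KL.
\]
By \eqref{e:gamma}, $g_S(u)+g_S(q)+U(q)\le\Gamma(u)+\Gamma(q)+4K$. The lemma follows, since
\[
4K+5KLN+2\Lambda KL\le\Lambda^2KL.\qedhere
\]
\end{proof}

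\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\theta\ceq\frac1{4N}=\frac{2600}\Lambda$ and $\kappa_j\ceq2-j/N\in[1,2]$. Define $\Psi_0\ceq0$ and
\[
\Psi_j\ceq\Psi_{j-1}+\frac\theta2\bigl(W_j+5\Lambda^2KL\bigr)+1300KL^2.
\]
We show by induction that, on $\cE$,
\begin{equation}\label{e:inv}
\hR_j(u)+\kappa_jU_j(u)\le\Psi_j\qquad\text{for all }u\in\cQ.
\end{equation}
This is trivial for $j=0$. Suppose that it holds for $j-1$. As $\kappa_{j-1}\ge1$, Lemma~\ref{l:baseline} applies with $\Psi=\Psi_{j-1}$. Using first Lemma~\ref{l:epoch} with $\kappa_j\le2$, and then Lemma~\ref{l:baseline}, we have on $\cQ$
\begin{align*}
\hR_j+\kappa_jU_j
&\le\hR_{j-1}+\kappa_jU_{j-1}+1300(d+KL^2)\\
&\le\hR_{j-1}+\kappa_jU_{j-1}+\theta\bigl(\Psi_{j-1}-\hR_{j-1}+2U_{j-1}\bigr)+\Psi_j-\Psi_{j-1}\\
&=(1-\theta)\bigl(\hR_{j-1}-\Psi_{j-1}\bigr)+(\kappa_j+2\theta)U_{j-1}+\Psi_j.
\end{align*}
Since $\kappa_j+2\theta=\kappa_{j-1}-2\theta\le(1-\theta)\kappa_{j-1}$, the induction hypothesis bounds the last line by $\Psi_j$. This proves \eqref{e:inv}.

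By \eqref{e:sandwich} and \eqref{e:inv}, $\max_\cQ\tR_J\le\Psi_J$ on $\cE$. The sum $\sum_{t\le T}\ip{\hG_t-G_t,c_t-p_t}$ does not depend on $u$ and has mean zero. By \eqref{e:c}, its absolute value is at most $3KT$. In particular, $\max_\cQ\tR_J\le4KT$ always. Using \eqref{e:Q}, $\E_tF(X_t)=p_t$ and $\Psi_J\ge0$, we conclude that
\[
R_T\le2K+\E\max_\cQ\tR_J\le2K+4+\E\Psi_J\le\frac1{8N}\,\E\sum_{j=1}^JW_j+CK(N^2L+NL^2).
\]

For the reward schedule, $N=KL$ and $16\Lambda^2Lv^\circ\le C_0K^2L^3S_{t_{j-1}}$. Since $W_1=0$ and $J\le N$, part (a) follows. For the dyadic schedule, $N=L$, and $16\Lambda^2Lv^\circ\le C_0L^3n\mathbf 1$ in the epoch that starts after $n\ge1$ rounds. The remaining term $W_1\le4K\Lambda\sqrt L$ is absorbed into $C_0KL^3$, which gives part (b).
\end{proof}

\section{Lower bound: proof of Theorem~\ref{t:lower}}\label{s:lower}

For a number $V\ge0$, define the one-coordinate width
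\begin{equation}\label{e:wk}
w_k(S,V)\ceq\sup_{p,p'\in\cP}\Bigl\{\sqrt V\bigl(\sqrt{p_k}-\sqrt{p'_k}\bigr)_+-g_S(p)-g_S(p')\Bigr\}.
\end{equation}
Dividing the two gaps in \eqref{e:width} equally among the coordinates gives, for every vector $V$,
\begin{equation}\label{e:split}
W(S,V)\le\frac1K\sum_{k=1}^Kw_k(S,K^2V_k).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\mu\ceq S/(2n)$, $\gamma\ceq K^2\beta$ and $\rho\ceq1+\fC_n(\mu)$. Fix $k$ and $p,p'\in\cP$, and write $y\ceq p_k$ and $y'\ceq p'_k$. By \eqref{e:split}, it suffices to prove that
\[
w\ceq\sqrt{\gamma S_k}\bigl(\sqrt y-\sqrt{y'}\bigr)_+-g_S(p)-g_S(p')\le256e^3\gamma\rho.
\]
We may assume that $w>0$, so that $y>y'$ and $\mu_k>0$.

\emph{Step 1: the shift.}
Let $\e\ceq\sqrt{2\gamma\mu_k/(ny)}$. Then $\sqrt{\gamma S_k}(\sqrt y-\sqrt{y'})\le n\e(y-y')$. Since $g_S=2ng_\mu$ and $w>0$, we obtain
\begin{equation}\label{e:shift}
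w\le n\e(y-y'),\qquad g_\mu(p)+g_\mu(p')\le\frac{\e(y-y')}2.
\end{equation}
If $\e>\mu_k/(16\rho)$, then $w\le n\e y=2\gamma\mu_k/\e\le32\gamma\rho$, and we are done. Assume from now on that $\e\le\mu_k/(16\rho)$.

\emph{Step 2: no action is good for both signs.}
Let $\mu^\pm\ceq\mu\pm\e e_k$ and $g_\pm\ceq g_{\mu^\pm}$. For every $u\in\cP$,
\begin{align*}
g_+(u)&\ge\ip{\mu^+,p-u}\ge\e(y-u_k)-g_\mu(p),\\
g_-(u)&\ge\ip{\mu^-,p'-u}\ge\e(u_k-y')-g_\mu(p').
\end{align*}
With \eqref{e:shift}, these inequalities imply
\begin{equation}\label{e:sep}
g_+(u)+g_-(u)\ge\frac w{2n},\qquad u_k\le y+\frac{g_-(u)}\e.
\end{equation}

\emph{Step 3: information.}
By \eqref{e:twopoint}, some algorithm has $\bar R_n(\mu^\pm)\le\rho$ for both signs. Let $m\ceq\lceil n/(32\gamma)\rceil\le n$. Let $\Pb_\pm$ be the laws of its actions and observations in the first $m$ rounds.

By \eqref{e:sep}, the expected number of completions of task $k$ under $\Pb_-$ is at most $my+\rho/\e$. The conditional laws under the two instances differ only in the rewards observed at those completions. Each such reward contributes a Bernoulli divergence of at most
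\[
\frac{(2\e)^2}{(\mu_k+\e)(1-\mu_k-\e)}\le\frac{16\e^2}{\mu_k},
\]
where we bounded the KL divergence by the $\chi^2$ divergence. The number $16y\e^2/\mu_k$ equals $32\gamma/n$, and it is at most $1$ because $\e\le\mu_k/16$. The chain rule therefore gives
\[
\mathrm{KL}(\Pb_-,\Pb_+)\le\frac{32\gamma}n\,m+\frac{16\rho\e}{\mu_k}\le3.
\]

\emph{Step 4: conclusion.}
The Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsy09} states that
\[
\int\min\{\mathrm d\Pb_-,\mathrm d\Pb_+\}\ge\tfrac12e^{-\mathrm{KL}(\Pb_-,\Pb_+)}.
\]
Since gaps are nonnegative, \eqref{e:sep} yields
\[
2\rho\ge\int\sum_{t=1}^m(g_++g_-)\bigl(F(X_t)\bigr)\min\{\mathrm d\Pb_-,\mathrm d\Pb_+\}\ge\frac{mw}{4e^3n}\ge\frac w{128e^3\gamma}.\qedhere
\]
\end{proof}

\section{Two families of curves: proof of Corollary~\ref{c:examples}}\label{s:examples}

By \eqref{e:char}, it suffices to estimate $\cW_T(F)$. Fix a nonzero $S\in[0,T]^K$. Let $x^\star$ maximize $\ip{S,F(x)}$, and let $p^\star\ceq F(x^\star)$. The triangle inequality gives
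\begin{equation}\label{e:center}
W(S,S)\le2\sup_{p\in\cP}\Bigl\{\sum_k\sqrt{S_k}\,\bigl|\sqrt{p_k}-\sqrt{p_k^\star}\bigr|-g_S(p)\Bigr\}.
\end{equation}
Since $g_S$ is affine, any continuous convex lower bound on $g_S$ that holds on $F(\Delta_K)$ extends to $\cP$.

\paragraph{Power curves.}
The slope at zero is infinite, so $x_k^\star>0$ exactly when $S_k>0$. On these coordinates, $S_ka_k(x_k^\star)^{a_k-1}$ takes a common value $\nu>0$. Let $p=F(x)$, and put $y_k\ceq p_k/p_k^\star$ when $S_k>0$. Adding $\nu\sum_{k:S_k>0}(x_k-x_k^\star)\le0$ to the gap gives
\[
g_S(p)\ge\sum_{k:\,S_k>0}S_kp_k^\star\bigl(1-y_k+a_k(y_k^{1/a_k}-1)\bigr).
\]
The weighted AM--GM inequality gives $ay^{1/a}+2(1-a)\sqrt y\ge(2-a)y$. Equivalently,
\[
1-y+a(y^{1/a}-1)\ge(1-a)(\sqrt y-1)^2.
\]
Hence $g_S(p)\ge\sum_k(1-a_k)S_k(\sqrt{p_k}-\sqrt{p_k^\star})^2$. The right side is convex in $p$, so the bound holds on $\cP$. Maximizing each coordinate in \eqref{e:center} gives
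\[
\cW_T(F)\le\sum_k\frac1{2(1-a_k)},
\]
which proves (a).

\paragraph{Exponential curves.}
The function $1-e^{-x}$ is $e^{-1}$-strongly concave and $1$-Lipschitz on $[0,1]$. By the optimality of $x^\star$, for $p=F(x)$,
\[
g_S(p)\ge\frac1{2e}\sum_kS_k(x_k-x_k^\star)^2\ge\frac1{2e}\sum_kS_k(p_k-p_k^\star)^2.
\]
The last bound extends to $\cP$. Also, $|\sqrt{p_k}-\sqrt{p_k^\star}|\le\sqrt{|p_k-p_k^\star|}$, and
\[
\sup_{\delta\ge0}\Bigl\{\sqrt{S_k\delta}-\frac{S_k\delta^2}{2e}\Bigr\}\le CS_k^{1/3}.
\]
So \eqref{e:center} gives $\cW_T(F)\le CKT^{1/3}$.

For the converse, take $S=(T,T/e,0,\dots,0)$. At the allocation $e_1$, the first two tasks have the same marginal return $T/e$, so $e_1$ is optimal. Let $p'=F(e_1)$ and $p=F(1-\delta,\delta,0,\dots,0)$ with $\delta\in(0,1]$. Then
\[
g_S(p)=\frac Te\bigl(e^\delta+e^{-\delta}-2\bigr)\le T\delta^2,\qquad
\sqrt{S_2}\bigl(\sqrt{p_2}-\sqrt{p_2'}\bigr)\ge\sqrt{T\delta/6}.
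\]
Choosing $\delta=T^{-1/3}/6$ gives $\cW_T(F)\ge T^{1/3}/8$, which proves (b).\qed

\section{A single perturbation: proof of Theorem~\ref{t:smoothed}}\label{s:smoothed}

\begin{lemma}\label{l:avg}
Let $n\in[T]$, $\sigma\in(0,1]$ and $V>0$. Let $S$ be a random vector such that, given its other coordinates, $S_k$ has a density bounded by $1/(\sigma n)$. Then
\[
\E\,w_k(S,V)\le\frac{4LV}{\sigma n}+\sqrt{\frac{2V}n}.
\]
\end{lemma}

\begin{proof}
Condition on the other coordinates, and let $H(s)$ be the value of $h$ when coordinate $k$ equals $s\in\R$. The function $H$ is convex, and its right derivative $H'$ takes values in $[0,1]$. For $\alpha\in\{1,\frac12,\frac14,\dots\}$, define
\[
x_\alpha\ceq\sqrt{2V/\alpha},\qquad f_\alpha\ceq\min\{H',\alpha\},\qquad
Q_\alpha(s)\ceq x_\alpha\bigl(f_\alpha(s+x_\alpha)-f_\alpha(s-x_\alpha)\bigr)\ge0.
\]

We claim that $w_k(S,V)\le\sup_\alpha Q_\alpha(S_k)$. It suffices to consider pairs $p,p'\in\cP$ with $p_k>p'_k$. Choose $\alpha$ with $p_k\le\alpha<2p_k$, and write $x\ceq x_\alpha$ and $s\ceq S_k$. Evaluating the linear objective at $p$ and at $p'$ gives
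\[
H(s+x)\ge H(s)-g_S(p)+xp_k,\qquad H(s-x)\ge H(s)-g_S(p')-xp'_k.
\]
By convexity and $p_k\le\alpha$, it follows that
\[
f_\alpha(s+x)\ge p_k-\frac{g_S(p)}x,\qquad f_\alpha(s-x)\le p'_k+\frac{g_S(p')}x.
\]
Hence $Q_\alpha(s)\ge x(p_k-p'_k)-g_S(p)-g_S(p')$. Since $x\ge\sqrt{V/p_k}$, the right side is at least the objective in \eqref{e:wk}. This proves the claim.

For $\alpha<1/n$, we have $Q_\alpha\le x_\alpha\alpha\le\sqrt{2V/n}$. There are at most $L$ other values of $\alpha$. For each of them, $f_\alpha$ is nondecreasing with values in $[0,\alpha]$, so
\[
\int_\R Q_\alpha(s)\,\mathrm ds\le2x_\alpha^2\alpha=4V.
\]
Thus $\E\,Q_\alpha(S_k)\le4V/(\sigma n)$, and summing these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smoothed}]
In part (a), $S_n=(1-\sigma)\sum_{t\le n}A_t+\sigma nY$ satisfies the hypothesis of Lemma~\ref{l:avg} for every $k$. By \eqref{e:split} and the lemma with $V=C_0K^2L^3n$,
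\[
\E\,W(S_n,C_0L^3n\mathbf 1)\le\frac{4C_0K^2L^4}\sigma+K\sqrt{2C_0L^3}.
\]
The sum in Theorem~\ref{t:upper}(b) has at most $L$ terms, so (a) follows.

For part (b), the Cauchy--Schwarz inequality gives $\sum_k\sqrt{p_k}\le\sqrt{KM}$ on $\cP$. Hence
\[
W(S_n,C_0L^3n\mathbf 1)\le\sqrt{C_0L^3nKM}.
\]
Summing this geometric series in Theorem~\ref{t:upper}(b) completes the proof.
\end{proof}

\end{document}
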